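# Tail probabilities of martingales under unconditional skewness and kurtosis bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n=X_1+\dots+X_n$ be a martingale with differences $X_k\le 1$. Bentkus and Juškevičius 2008 bounded its upper tail by a binomial tail, assuming that the conditional skewness of the differences is at least $\gamma$, or that their conditional kurtosis is at most $\varkappa$. We ask what happens when these assumptions are imposed on the ordinary, unconditional skewness and kurtosis. For fixed $\gamma\in\mathbb R$, respectively $\varkappa>1$, and $\sqrt n\ll x\ll n$, we prove that the supremum of $\mathbb P\{M_n\ge x\}$ is asymptotic to
$$5\,B(\gamma)\,\frac{n^2}{x^4},\qquad\text{respectively}\qquad 52\,K(\varkappa)\,\frac{n^3}{x^6},$$
with explicit algebraic functions $B$ and $K$. These orders persist for all $\sqrt n\le x\le n$, and at $x=n$ the constants $5$ and $52$ become $4$ and $27$. We also give explicit bounds valid for all $n$ and $x$. The constants $5$ and $52$ come from the dipole solution of the porous medium equation. The same method gives the exact constant, as $n\to\infty$ and $x/\sqrt n\to\infty$, in the Lesigne–Volný bound for differences bounded in $L^p$, $p>2$.

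*Key words:* skewness, kurtosis, martingales, Hoeffding's inequalities, large deviations, porous medium equation.

## 1. Introduction and results

The inequalities of Hoeffding 1963 have been sharpened for martingales by Bentkus 2004, Pinelis 2006, Fan, Grama and Liu 2012, and Dzindzalieta 2013, among others. Bentkus and Juškevičius 2008 (BJ 2008 below) showed that assumptions on conditional variances can be replaced by assumptions on conditional skewness or kurtosis. For exact kurtosis bounds in the case of one random variable, see Li, Han, Jiang and Gao 2026. In this paper we find how large the tail can be when only the unconditional skewness or kurtosis is controlled.

We first recall the conditional theory. Let $M_n=X_1+\dots+X_n$, $M_0=0$, be a martingale with respect to $\mathcal F_0\subset\dots\subset\mathcal F_n$. Write
$$M_n^*=\max_{k\le n}M_k,\qquad s_k^2=\mathbb E(X_k^2\mid\mathcal F_{k-1}),\qquad \sigma_k^2=\mathbb EX_k^2 .$$
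For $a\ge0$, let $\varepsilon(a)$ be the Bernoulli variable equal to $1$ with probability $a/(1+a)$ and to $-a$ otherwise. It has mean zero, and
$$\mathbb E\varepsilon^2=a,\qquad \mathbb E\varepsilon^3=a-a^2,\qquad \mathbb E\varepsilon^4=a-a^2+a^3. \tag{1.1}$$
Given numbers $\alpha_1,\dots,\alpha_n$, let $T_n$ be a sum of $n$ independent copies of $\varepsilon\big((\alpha_1+\dots+\alpha_n)/n\big)$. Bentkus 2004 proved that if $X_k\le1$ and $s_k^2\le\alpha_k$ for all $k$, then
$$\mathbb E(M_n-h)_+^q\le\mathbb E(T_n-h)_+^q,\qquad h\in\mathbb R,\quad q\ge2 \tag{1.2}$$
(see also Pinelis 2006, Theorem 2.1 and Remark 2.2). By BJ 2008, one may take $\alpha_k=u^2(\gamma_k)$ if the conditional skewness of $X_k$ is at least $\gamma_k$, and $\alpha_k=v(\varkappa_k)$ if its conditional kurtosis is at most $\varkappa_k$. Here
$$u(\gamma)=\sqrt{1+\gamma^2/4}-\gamma/2,\qquad 2v(\varkappa)=\varkappa+1+\sqrt{(\varkappa+1)^2-4}.$$

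Conditional assumptions have to hold after almost every history. Ordinary skewness and kurtosis depend only on the law of $X_k$. The corresponding assumptions, with $\gamma_k\in\mathbb R$ and $1\le\varkappa_k<\infty$, are
$$X_k\le1,\qquad \mathbb E|X_k|^3<\infty,\qquad \mathbb EX_k^3\ge\gamma_k\sigma_k^3,\qquad k=1,\dots,n, \tag{1.3}$$
$$X_k\le1,\qquad \mathbb EX_k^4\le\varkappa_k\sigma_k^4<\infty,\qquad k=1,\dots,n. \tag{1.4}$$
For independent summands these are the assumptions of BJ 2008. Our question is: *how large can $\mathbb P\{M_n\ge x\}$ be for a martingale satisfying (1.3) or (1.4)?*

The standard tool for unconditional moments is the inequality
$$\mathbb P\{M_n^*\ge x\}\le(p-1)^{p/2}\,x^{-p}\Big(\sum_{k=1}^n\|X_k\|_p^2\Big)^{p/2},\qquad p\ge2,\quad x>0. \tag{1.5}$$
It follows from Rio 2009 and Doob's inequality. Lesigne and Volný 2001 had obtained the rate $n^{p/2}/x^p$ with a larger constant, and showed that this rate is optimal for $x=n$. For fixed $\gamma$ or $\varkappa$, (1.5) gives the orders $n^{3/2}/x^3$ and $n^2/x^4$ under (1.3) and (1.4) respectively.

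The true orders turn out to be $n^2/x^4$ and $n^3/x^6$. The reason is visible in (1.1): under the restriction $X\le1$, a large variance $a$ costs a third moment of size $a^2$ rather than $a^{3/2}$.

The rest of this section states the results. Section 2 describes the function that determines the exact constants, and Section 3 contains the proofs.

Define
$$B(\gamma)=\max_{a\ge0}\big\{a-a^2-\gamma a^{3/2}\big\}. \tag{1.6}$$
By (1.1), this is the largest slack that a Bernoulli variable can leave in (1.3). It is positive, and it is attained at $\sqrt a=(\sqrt{9\gamma^2+32}-3\gamma)/8$. For example, $B(0)=1/4$.

**Theorem 1.1.** *Assume (1.3), and define $T_n$ using $\alpha_k=\max\{u^2(\gamma_k),1/2\}$. Then, for all $h<x$,*
$$\mathbb P\{M_n^*\ge x\}\le\frac{64}{27}\,\frac{\mathbb E(T_n-h)_+^3}{(x-h)^3}+\frac{64}{9}\,\frac{\big(B(\gamma_1)^{1/2}+\dots+B(\gamma_n)^{1/2}\big)^2}{(x-h)^4}.$$

The corresponding quantity for kurtosis is
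$$K(\varkappa)=\max_{a\ge1}\big\{\varkappa a^2-(a-a^2+a^3)\big\}, \tag{1.7}$$
attained at $3a=\varkappa+1+\sqrt{(\varkappa+1)^2-3}$. We have $K(1)=0$, and $K(\varkappa)>0$ for $\varkappa>1$.

**Theorem 1.2.** *Assume (1.4), and define $T_n$ using $\alpha_k=v(\varkappa_k)$. Then, for all $h<x$,*
$$\mathbb P\{M_n^*\ge x\}\le\frac{81}{16}\,\frac{\mathbb E(T_n-h)_+^4}{(x-h)^4}+\frac{729}{8}\,\frac{\big(K(\varkappa_1)^{1/3}+\dots+K(\varkappa_n)^{1/3}\big)^3}{(x-h)^6}.$$

Both theorems follow from a version of (1.2) in which the conditions $s_k^2\le\alpha_k$ are allowed to fail.

**Theorem 1.3.** *Let $X_k\le1$, $r\ge2$ and $\alpha_k\ge1/2$. Assume that $\|(s_k^2-\alpha_k)_+\|_r\le\lambda_k<\infty$, and put $\Lambda=\lambda_1+\dots+\lambda_n$. Then, for $h\in\mathbb R$ and $y>0$,*
$$\mathbb E(M_n-h-y)_+^{r+1}\le\mathbb E(T_n-h)_+^{r+1}+c_r\frac{\Lambda^r}{y^{r-1}},\qquad c_r=\frac{(r+1)(r-1)^{r-1}}{2^r}. \tag{1.8}$$
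*Consequently, for $h<x$,*
$$\mathbb P\{M_n^*\ge x\}\le\Big(\frac{2r}{r+1}\Big)^{r+1}\frac{\mathbb E(T_n-h)_+^{r+1}}{(x-h)^{r+1}}+\Big(\frac{2r^2}{r+1}\Big)^r\frac{\Lambda^r}{(x-h)^{2r}}. \tag{1.9}$$

Our main result gives the exact size of the polynomial terms. For $r>1$ put
$$C_r=\frac{(2r-1)^r}{2rI_r},\qquad I_r=\int_0^1\big(1-z^{2-1/r}\big)^r\,dz. \tag{1.10}$$
Since $I_2=9/20$ and $I_3=125/312$, we have $C_2=5$ and $C_3=52$.

**Theorem 1.4.** *Let $D_n(x)$ be the supremum of $\mathbb P\{M_n\ge x\}$ over one of the following two classes.*

- *Martingales satisfying (1.3) with all $\gamma_k$ equal to a fixed $\gamma\in\mathbb R$. In this case put $r=2$ and $b=B(\gamma)$.*
- *Martingales satisfying (1.4) with all $\varkappa_k$ equal to a fixed $\varkappa>1$. In this case put $r=3$ and $b=K(\varkappa)$.*

*Then:*

*(i) if $x/\sqrt n\to\infty$ and $x/n\to0$, then $D_n(x)\sim C_r\,b\,n^r/x^{2r}$;*

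*(ii) $D_n(n)\sim r^r\,b/n^r$ as $n\to\infty$;*

*(iii) for all $n$ and $\sqrt n\le x\le n$, the ratio $x^{2r}D_n(x)/n^r$ lies between two positive constants depending only on $\gamma$, respectively $\varkappa$.*

*The same holds with $M_n^*$ in place of $M_n$.*

For example, suppose that $X_k\le1$ and $\mathbb EX_k^3\ge0$. Then the supremum of $\mathbb P\{M_n=n\}$ is asymptotic to $1/n^2$. Under the conditional version of the same assumption it equals $2^{-n}$.

The proof of (i) also finds the best asymptotic constant in the Lesigne–Volný bound. In the next theorem the differences need not be bounded from above.

**Theorem 1.5.** *Fix $p>2$. If $n\to\infty$ and $x/\sqrt n\to\infty$, then*
$$\sup\,\mathbb P\{M_n\ge x\}\sim\sup\,\mathbb P\{M_n^*\ge x\}\sim C_{p/2}\,\frac{n^{p/2}}{x^p},$$
*where the suprema are over all martingales with $\mathbb E|X_k|^p\le1$ for all $k$.*

For $p=4$ and $p=6$ the constants are $5$ and $52$, whereas (1.5) gives $9$ and $125$.

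**Remark 1.6.** In the setting of Theorem 1.4(i), choose $h=x^{1/2}n^{1/4}$ in Theorems 1.1 and 1.2. The binomial terms are then $o(n^r/x^{2r})$, because $\mathbb E(T_n-h)_+^{r+1}\le h^{1-3r}\,\mathbb ET_n^{4r}$ and $\mathbb ET_n^{4r}=O(n^{2r})$. Hence in this range the two theorems are asymptotically optimal up to the factors $64/45<1.43$ and $729/416<1.76$.

**Remark 1.7.** For $x$ of order $\sqrt n$, and for $x=tn$ with fixed $0<t<1$, we determine the order of $D_n(x)$ but not its exact constant.

**Remark 1.8.** The polynomial inequalities that start the proofs of Theorems 1.1 and 1.2 are those of BJ 2008, Lemmas 3.1 and 3.2. We use them to control the fluctuations of $s_k^2$. After that step, the order of our upper bounds, with worse constants, could also be obtained from Nagaev-type inequalities such as Theorem 1.3 of Giraudo 2019. The idea of getting lower bounds from a large variance on a rare event goes back to Lesigne and Volný 2001.

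## 2. An analytic description of the extremal variance

Consider a continuous martingale at distance $y$ from a level, with time $t$ remaining, which pays $C_ra^r$ per unit time for using variance rate $a$. Huesmann and Trevisan 2019 showed that costs of this type lead to the porous medium equation. The solution relevant to hitting a level is the dipole solution of Barenblatt and Zel'dovich 1957 (see Vázquez 2007), which is the function $V_{yy}$ below. This interpretation is only motivation: we verify directly all the properties that we use.

Fix $r>1$, and write $\theta=2-1/r$ and $\beta=(r-1)/(2r)$. For $t>0$, $y\in\mathbb R$ and $z=yt^{-\beta}$, define
$$V(t,y)=\frac1{I_r}\int_z^\infty(1-w_+^\theta)_+^r\,dw,\qquad A(t,y)=\frac{t^{-1/r}}{2r-1}\,z_+^{1/r}(1-z_+^\theta)_+ .$$
Then
$$V\ge1\ \text{ for } y\le0,\qquad 0\le V\le1\ \text{ for } y\ge0,\qquad V=0\ \text{ for } y\ge t^\beta. \tag{2.1}$$
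The function $A$ is positive exactly on $U=\{(t,y):0<y<t^\beta\}$. On $U$ both functions are smooth, and
$$V_{yy}=\frac{2r-1}{I_r}\,t^{-2\beta}z^{\theta-1}(1-z^\theta)^{r-1},\qquad V_t=\frac{\beta}{I_r\,t}\,z(1-z^\theta)^r .$$
The function $V(t,\cdot)$ is twice continuously differentiable on $\mathbb R$, with bounded derivatives. Since $2\beta=\theta-1=(r-1)/r$, we obtain
$$V_{yy}=2rC_rA^{r-1}\quad(y\in\mathbb R),\qquad V_t=(r-1)C_rA^r\quad(y\ge0). \tag{2.2}$$

Put $H=A^r$. On $U$ we have
$$\tfrac12AV_{yy}-V_t=C_rH,\qquad \tfrac12AH_{yy}-H_t=0. \tag{2.3}$$
The first identity is immediate from (2.2). For the second, compute $V_{tyy}$ from each of the two formulas in (2.2). This gives $H_{yy}=2rA^{r-2}A_t$, that is, $AH_{yy}=2H_t$.

Finally, consider a strip $[t_*,1]\times\mathbb R$ with $t_*>0$. There $A$ vanishes unless $0<y<1$, and for such $y$
$$(2r-1)A=\big(y^{1/r}t^{-(1+\beta)/r}-y^2/t\big)_+ .$$
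Hence on every such strip $A$ is bounded, uniformly continuous, and Lipschitz in $t$ uniformly in $y$.

## 3. Proofs

*Proof of Theorem* **1.1**. We reduce the statement to Theorem 1.3 with $r=2$. Take the conditional expectation of $(X_k+s_k^2)^2(1-X_k)\ge0$. This gives $\mathbb E(X_k^3\mid\mathcal F_{k-1})\le s_k^2-s_k^4$. By (1.3),
$$0\le\operatorname{Var}(s_k^2)=\mathbb Es_k^4-\sigma_k^4\le\sigma_k^2-\sigma_k^4-\gamma_k\sigma_k^3\le B(\gamma_k).$$
The nonnegativity of $\sigma_k^2-\sigma_k^4-\gamma_k\sigma_k^3$ implies $\sigma_k^2\le u^2(\gamma_k)\le\alpha_k$. Therefore
$$\mathbb E(s_k^2-\alpha_k)_+^2\le\operatorname{Var}(s_k^2)\le B(\gamma_k). \tag{3.1}$$
It remains to apply (1.9). $\square$

*Proof of Theorem* **1.2**. We reduce the statement to Theorem 1.3 with $r=3$. Put $\mu(a)=a^2+a(a-1)_+^2$. Then
$$\mathbb E(X_k^4\mid\mathcal F_{k-1})\ge\mu(s_k^2).$$
For $s_k^2\le1$ this is Jensen's inequality. For $a=s_k^2>1$ it follows by taking the conditional expectation of $(X_k+a)^2(1-X_k)(2a-1-X_k)\ge0$.

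The function $\mu$ is continuously differentiable, with $\mu''=2$ on $(0,1)$ and $\mu''(a)=6a-2$ for $a>1$. Since $\alpha_k\ge1$, both $\mu(a)$ and $\mu(a)-(a-\alpha_k)_+^3$ are convex on $[0,\infty)$. Jensen's inequality for the first function gives $\mu(\sigma_k^2)\le\varkappa_k\sigma_k^4$, whence $\sigma_k^2\le v(\varkappa_k)=\alpha_k$. Jensen's inequality for the second then gives
$$\mathbb E(s_k^2-\alpha_k)_+^3\le\mathbb E\mu(s_k^2)-\mu(\sigma_k^2)\le\varkappa_k\sigma_k^4-\mu(\sigma_k^2)\le K(\varkappa_k). \tag{3.2}$$
In the last step we used that $\varkappa_ka^2-\mu(a)$ is nondecreasing on $[0,1]$. Now apply (1.9). $\square$

The proof of Theorem 1.3 uses the following lemma, which compensates for an excess of variance by a shift.

**Lemma 3.1.** *Let $r\ge2$ and $\Phi(d,a)=\mathbb E(d+\varepsilon(a))_+^{r+1}$. If $a\ge\alpha\ge1/2$ and $y>0$, then*
$$\Phi(d-y,a)\le\Phi(d,\alpha)+c_r\,(a-\alpha)^r/y^{r-1}\qquad\text{for all } d\in\mathbb R.$$

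*Proof.* We first estimate the derivatives of $\Phi$ at an arbitrary point $(d,a)$ with $a\ge1/2$. Write $g(t)=(d+t)_+^{r+1}$, so that $\Phi=(ag(1)+g(-a))/(1+a)$. Then
$$\Phi_a=\frac{g(1)-g(-a)-(1+a)g'(-a)}{(1+a)^2}=\int_0^1(1-w)\,g''\big(w-(1-w)a\big)\,dw .$$
The function $g''$ is convex and nondecreasing, and $a/(1+a)\ge1/3$. Hence
$$\Phi_a\le\tfrac16g''(1)+\tfrac13g''(-a)\le\tfrac12\,\mathbb Eg''(\varepsilon(a)).$$
With $\nu=\|(d+\varepsilon(a))_+\|_r$, Hölder's inequality now gives $\Phi_a\le\frac12r(r+1)\nu^{r-1}$. Also $\Phi_d=(r+1)\nu^r$.

It follows that the derivative of $w\mapsto\Phi\big(d-wy,\alpha+w(a-\alpha)\big)$ on $[0,1]$ is at most
$$(r+1)\max_{\nu\ge0}\Big\{\frac r2(a-\alpha)\nu^{r-1}-y\nu^r\Big\}=c_r\frac{(a-\alpha)^r}{y^{r-1}} .$$
Integration over $w$ completes the proof. $\square$

*Proof of Theorem* **1.3**. By continuity we may assume that all $\lambda_k$ are positive. Put $y_k=y\lambda_k/\Lambda$. Let $\varepsilon_k=\varepsilon(\alpha_k)$ be independent of each other and of $\mathcal F_n$, and set
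$$Z_k=M_k-h-(y_1+\dots+y_k)+\varepsilon_{k+1}+\dots+\varepsilon_n .$$
Condition on $\mathcal F_{k-1}$ and on $\varepsilon_{k+1},\dots,\varepsilon_n$. This fixes $d=Z_{k-1}-\varepsilon_k$, and $Z_k=d-y_k+X_k$. The case $n=1$ of (1.2), followed by Lemma 3.1, yields
$$\mathbb E(Z_k)_+^{r+1}\le\mathbb E\,\Phi\big(d-y_k,\max\{s_k^2,\alpha_k\}\big)\le\mathbb E(Z_{k-1})_+^{r+1}+c_r\lambda_k^r/y_k^{r-1}.$$
Sum over $k$. The error terms add up to $c_r\Lambda^r/y^{r-1}$, and $\mathbb E(Z_0)_+^{r+1}\le\mathbb E(T_n-h)_+^{r+1}$ by (1.2). This proves (1.8).

Doob's inequality gives $\mathbb P\{M_n^*\ge x\}\le(x-h-y)^{-r-1}\,\mathbb E(M_n-h-y)_+^{r+1}$ for $y<x-h$. The choice $y=(r-1)(x-h)/(2r)$ gives (1.9). $\square$

For Theorems 1.4 and 1.5 we need two more lemmas, one for the upper bounds and one for the lower bounds.

**Lemma 3.2.** *Let $r>1$ and $0<\eta<1/2$. There is $L=L(r,\eta)$ with the following property. For every $\rho\in(0,1)$ there is $\delta>0$ such that, for every square integrable martingale, every $x>0$ and every $n\ge1/\delta$,*
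$$\mathbb P\{M_n^*\ge x\}\le\frac{C_r\,n^{r-1}}{(1-2\eta)^{3r}x^{2r}}\sum_{k=1}^n\mathbb Es_k^{2r}J_k+L\rho\,\mathbb P\{M_n^*\ge\eta x\}+\frac L{x^2}\sum_{k=1}^n\mathbb EX_k^2\,\mathbb I\{|X_k|>\delta x\}, \tag{3.3}$$
*where $J_k=\mathbb I\{M_{k-1}\ge\eta x\}$.*

*Proof.* Below, $L$ denotes constants depending only on $r$ and $\eta$. Put
$$\ell=(1-2\eta)x,\qquad Y_k=(x-M_k)/\ell,\qquad \Delta=(1-\eta)/n,\qquad t_k=1-k\Delta .$$
Choose $\delta'\in(0,\eta)$ so that on $[\eta,1]\times\mathbb R$ the function $A$ changes by at most $\rho$ when each argument changes by at most $\delta'$. Set $\delta=(1-2\eta)\delta'$. Then $\Delta\le\delta'$.

Let $\tau$ be the first $k$ with $M_k\ge x$, and let $\tau=n$ if there is none. By (2.1),
$$V(t_0,Y_0)=0,\qquad \mathbb P\{M_n^*\ge x\}\le\mathbb EV(t_\tau,Y_\tau).$$

On the event $\{\tau\ge k\}$ write $y=Y_{k-1}>0$, $\xi=-X_k/\ell$ and $a=A(t_k,y)+\rho$. If $J_k=0$, then $y>1+\eta$, so $V(t,\cdot)$ vanishes on $[y-\delta',y+\delta']$ for all $t\le1$. Thus, for either value of $J_k$, Taylor's formula and (2.2) give
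$$V(t_k,y+\xi)-V(t_k,y)\le V_y(t_k,y)\,\xi+rC_ra^{r-1}\xi^2J_k+L\xi^2\,\mathbb I\{|\xi|>\delta'\}.$$
For $t_k\le t\le t_{k-1}$ we have $A^r(t,y)\ge(a-2\rho)_+^r\ge a^r-L\rho$. So (2.2) also gives
$$V(t_k,y)-V(t_{k-1},y)\le\Delta\big(L\rho-(r-1)C_ra^r\big)J_k .$$

Add these two inequalities and take the conditional expectation given $\mathcal F_{k-1}$. Apply Young's inequality $ra^{r-1}w\le w^r+(r-1)a^r$ with $w=s_k^2/(\ell^2\Delta)$. On $\{\tau\ge k\}$, the conditional expectation of $V(t_k,Y_k)-V(t_{k-1},Y_{k-1})$ is then at most
$$\frac{C_r\,s_k^{2r}J_k}{\ell^{2r}\Delta^{r-1}}+L\rho\,\Delta J_k+\frac L{x^2}\,\mathbb E\big(X_k^2\,\mathbb I\{|X_k|>\delta x\}\mid\mathcal F_{k-1}\big).$$
Summation over $k\le\tau$ proves (3.3). $\square$

**Lemma 3.3.** *Let $r>1$ and $0<c<C_r$. Suppose that $x=x_n\to\infty$ and $x/n\to0$. Then there is a constant $m>0$ such that, for all large $n$, there is a martingale $N_0=0,N_1,\dots,N_n$ with the following properties. Given the past, its $k$-th difference has the law of $\varepsilon(w_k)$ for some predictable $w_k\ge0$, and*
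$$\max_{k\le n}\mathbb Ew_k^r\le m\,(x^2/n)^r,\qquad \mathbb P\{N_n\ge x\}\ge cm. \tag{3.4}$$
*The same holds for an arbitrary sequence $x_n>0$ if $\varepsilon(w_k)$ is replaced by the symmetric variable $\pm\sqrt{w_k}$.*

*Proof.* Fix $\eta\in(0,1/2)$ and $\delta\in(0,1)$. Put
$$t_*=\eta^{1/\beta},\qquad \Delta=\frac{1-t_*}n,\qquad t_k=1-k\Delta,\qquad \ell=\frac x{1-2\eta}.$$
Define the martingale recursively by
$$Y_k=1-\eta-N_k/\ell,\qquad A_k=A(t_k,Y_k),\qquad w_k=\ell^2\Delta\,A_{k-1}\,\mathbb I\{A_{k-1}\ge\delta\}.$$
The increments of $Y$ tend to zero uniformly. They are $O(1/x+x/n)$ in the Bernoulli case and $O(n^{-1/2})$ in the symmetric case.

Write $H_k=A_k^r$ and $W_k=\min\{V(t_k,Y_k),1\}$. We claim that, for large $n$,
$$\begin{aligned}\mathbb E(H_k-H_{k-1}\mid\mathcal F_{k-1})&=O(\Delta\delta^{r-1}),\\ \mathbb E(W_k-W_{k-1}\mid\mathcal F_{k-1})&=\Delta C_rH_{k-1}+O(\Delta\delta^{r-1}),\end{aligned} \tag{3.5}$$
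with implied constants depending only on $r$ and $\eta$.

Suppose first that $A_{k-1}\ge\delta$. Then $(t_{k-1},Y_{k-1})$ lies in a compact subset of $U$ that does not depend on $n$. The increment of $Y$ has conditional mean zero and variance $\Delta A_{k-1}$. By Taylor's formula, for $f=V$ or $f=H$ the conditional mean of $f(t_k,Y_k)-f(t_{k-1},Y_{k-1})$ equals
$$\Delta\big(\tfrac12Af_{yy}-f_t\big)(t_{k-1},Y_{k-1})+o(\Delta),$$
uniformly on this compact set. Since $V\le1$ on $U$, (3.5) follows from (2.3).

Suppose next that $A_{k-1}<\delta$. Then $Y_k=Y_{k-1}$. Since $A$ is Lipschitz in $t$, the function $A(\cdot,Y_k)$ varies by $O(\Delta)$ on $[t_k,t_{k-1}]$, and for large $n$ it stays below $2\delta$ there. Hence $H_k-H_{k-1}=O(\Delta\delta^{r-1})$. If $Y_k>0$, then $W_k-W_{k-1}=O(\Delta\delta^r)$ by (2.2). If $Y_k\le0$, then $W_k=W_{k-1}=1$. As $H_{k-1}<\delta^r$, (3.5) holds in this case too.

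The number $H_0=H(1,1-\eta)$ is positive and does not depend on $\delta$ or $n$. Summing (3.5) and using $W_0\ge0$, we find $L=L(r,\eta)$ such that
$$|\mathbb EH_k-H_0|\le L\delta^{r-1}\quad(k\le n),\qquad \mathbb EW_n\ge(1-t_*)C_rH_0-L\delta^{r-1}.$$
By (2.1), $W_n\le\mathbb I\{Y_n\le\eta\}=\mathbb I\{N_n\ge x\}$. The first inequality in (3.4) holds with $m=(1-2\eta)^{-2r}(H_0+L\delta^{r-1})$. To obtain the second, choose $\eta$ so that $(1-t_*)(1-2\eta)^{2r}C_r>c$, and then choose $\delta$ small enough. $\square$

*Proof of Theorem* **1.4**. We prove the upper bounds for $M_n^*$ and the lower bounds for $M_n$. Call a martingale admissible if it belongs to the class under consideration. Let $\alpha$ be the common value of the $\alpha_k$ in Theorem 1.1 or 1.2. Below, $C$ denotes constants depending only on $\gamma$ or $\varkappa$.

Every admissible martingale satisfies
$$\mathbb E(s_k^2-\alpha)_+^r\le b,\qquad \mathbb E|X_k|^{r+1}\le C,\qquad \mathbb P\{M_n^*\ge x\}\le Cn^r/x^{2r}\quad(x>0). \tag{3.6}$$
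The first inequality is (3.1) or (3.2). The second follows from $\sigma_k^2\le\alpha$: we have $\mathbb E|X_k|^3\le2-\mathbb EX_k^3\le2+|\gamma|\alpha^{3/2}$ when $r=2$, and $\mathbb EX_k^4\le\varkappa\alpha^2$ when $r=3$. The third is (1.9) with $h=x/2$, since $\mathbb E(T_n-h)_+^{r+1}\le h^{1-r}\,\mathbb ET_n^{2r}\le Ch^{1-r}n^r$.

*The upper bound in (i).* Apply Lemma 3.2 with $\eta$ and $\rho$ fixed. By (3.6),
$$\|s_k^2J_k\|_r\le b^{1/r}+\alpha\,\mathbb P\{M_n^*\ge\eta x\}^{1/r}=b^{1/r}+o(1).$$
The last term of (3.3) is $O(n/x^{r+1})$, which is $o(n^r/x^{2r})$ because $x=o(n)$. These estimates are uniform over admissible martingales. Therefore
$$\limsup\ \frac{x^{2r}}{n^r}\,\sup\mathbb P\{M_n^*\ge x\}\le\frac{C_rb}{(1-2\eta)^{3r}}+\frac{LC\rho}{\eta^{2r}} .$$
Let $\rho\to0$, and then $\eta\to0$.

*The lower bound in (i).* We start with a general observation. Suppose that, for each large $n$, a martingale $N$ has differences with conditional laws $\varepsilon(w_k)$, where $\max_k\mathbb Ew_k^r\le Q_n$ and $Q_n\to\infty$. We claim that
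$$D_n(x)\ge(b+o(1))\,\mathbb P\{N_n\ge x\}/Q_n . \tag{3.7}$$

Let $a$ be the maximizer in (1.6) or (1.7), and fix $0<b'<b$. At time $0$ toss an independent coin with success probability $\pi=b'/Q_n$. On success let $M=N$. Otherwise let the differences of $M$ be independent copies of $\varepsilon(a)$. Then $M$ is a martingale with $X_k\le1$.

We have $\pi\,\mathbb Ew_k^r\le b'$. By Hölder's inequality, $\pi\,\mathbb Ew_k^j\le\pi^{1-j/r}b^{j/r}\to0$ for $0<j<r$. Hence, by (1.1), $\sigma_k^2=a+o(1)$ uniformly in $k$, and
$$\mathbb EX_k^3\ge a-a^2-b'+o(1)=\gamma a^{3/2}+(b-b')+o(1)\qquad\text{if } r=2,$$
$$\mathbb EX_k^4\le a-a^2+a^3+b'+o(1)=\varkappa a^2-(b-b')+o(1)\qquad\text{if } r=3.$$
So $M$ is admissible for large $n$. Since $\mathbb P\{M_n\ge x\}\ge\pi\,\mathbb P\{N_n\ge x\}$, this proves (3.7).

Now apply (3.7) to the martingale of Lemma 3.3, with $Q_n=m(x^2/n)^r$, and let $c\uparrow C_r$. This completes the proof of (i).

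*The lower bound in (ii).* Put $j=\lceil\sqrt n\,\rceil$ and $R(i)=(i+1)\cdots(i+r)$. Let $N$ have conditionally Bernoulli differences with
$$w_k=\frac{j+k}r\,\mathbb I\{N_{k-1}=k-1\}.$$
Then
$$\mathbb P\{N_k=k\}=\prod_{i=1}^k\frac{j+i}{j+i+r}=\frac{R(j)}{R(j+k)},\qquad \mathbb Ew_k^r=\frac{R(j)\,(j+k)^r}{r^rR(j+k-1)}\le\frac{R(j)}{r^r}.$$
With $Q_n=R(j)/r^r$, inequality (3.7) gives $D_n(n)\ge(b+o(1))\,r^r/R(j+n)$. It remains to note that $R(j+n)\sim n^r$.

*The upper bound in (ii).* For an admissible martingale put $p_k=\mathbb P\{X_1=\dots=X_k=1\}$, so that $\mathbb P\{M_n^*\ge n\}=p_n$. We may assume that $p_n>0$. Write $z_k=(b/p_k)^{1/r}$, with $z_0=b^{1/r}$.

Given the event $\{X_1=\dots=X_{k-1}=1\}$, the variable $X_k$ has mean zero. By (3.6) and Hölder's inequality, its variance is at most $\alpha+z_{k-1}$. Cantelli's inequality gives $p_{k-1}/p_k\ge1+1/(\alpha+z_{k-1})$. Equivalently,
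$$z_k-z_{k-1}\ge\psi(z_{k-1}),\qquad \psi(z)=z\Big(\Big(1+\frac1{\alpha+z}\Big)^{1/r}-1\Big).$$
The function $\psi$ is continuous and positive on $[z_0,\infty)$, and $\psi(z)\to1/r$ as $z\to\infty$. Its infimum $c_0$ on this half-line is therefore positive, and $z_k\ge z_0+c_0k$. Consequently
$$z_n\ge\sum_{k=0}^{n-1}\ \inf_{z\ge z_0+c_0k}\psi(z)=(1+o(1))\,\frac nr,$$
uniformly over admissible martingales. Since $p_n=b/z_n^r$, this proves (ii).

*Proof of (iii).* The upper bound is contained in (3.6). By (i), there is $R\ge1$ such that $D_n(x)\ge b\,n^r/x^{2r}$ whenever $R\sqrt n\le x\le n/R$. Sums of independent copies of $\varepsilon(a)$ are admissible, so $D_n(n)>0$ for every $n$. Together with (ii), this gives $\inf_nn^rD_n(n)>0$.

The remaining cases follow from the monotonicity of $D_n$. For $n\ge R^4$, use $D_n(x)\ge D_n(R\sqrt n)$ if $x<R\sqrt n$, and $D_n(x)\ge D_n(n)$ if $x>n/R$. For the finitely many $n<R^4$, use $D_n(x)\ge D_n(n)$. $\square$

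*Proof of Theorem* **1.5**. Put $r=p/2$. By Jensen's inequality, $\mathbb Es_k^{2r}\le1$. By (1.5), $\mathbb P\{M_n^*\ge\eta x\}\le(p-1)^rn^r/(\eta x)^{2r}$. The last term of (3.3) is $O(n/x^{2r})=o(n^r/x^{2r})$. Letting $n\to\infty$, then $\rho\to0$ and then $\eta\to0$ in Lemma 3.2, we obtain the upper bound.

For the lower bound, take the symmetric martingale $N$ of Lemma 3.3. Put $\pi=m^{-1}(n/x^2)^r$, which is at most $1$ for large $n$. Using an independent coin tossed at time $0$, let $M=N$ with probability $\pi$ and $M=0$ otherwise. Then $\mathbb E|X_k|^p=\pi\,\mathbb Ew_k^r\le1$ and $\mathbb P\{M_n\ge x\}\ge c\,n^r/x^{2r}$. Let $c\uparrow C_r$. $\square$
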